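# A Critical Dimension for Generic Well-posedness of Monotone Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when one small linear perturbation makes a whole family of monotone weak vector equilibrium problems well-posed in an infinite dimensional space. The feasible set is bounded, closed and convex. The data are bounded, continuous, cone-convex in the last variable and Lipschitz in the parameter. For $m$ criteria and a regular $d$-dimensional parameter set, put $n=d+m-1$. In $\ell_r$, $1<r<\infty$, the critical value of $n$ is $1/(2(r-1))$. Below it, a generic perturbation makes the scalarized problem well-posed for almost every parameter and weight. Above it, some family stays ill-posed for most parameters and weights under every sufficiently small linear perturbation. Parametric well-posedness, which concerns all parameters and weights, is generic when $n\le 1/(200(r-1))$, so its threshold is determined up to an absolute factor. In an infinite dimensional Hilbert space it need not be generic once there are two criteria or one real parameter.

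**Keywords** weak vector equilibrium problems, parametric well-posedness, monotone bifunctions, linear perturbations, Hausdorff dimension

**2020 Mathematics Subject Classification** 49K40, 90C29, 49J40, 47H05

## 0 Introduction

Well-posedness, in the sense going back to Tykhonov [1], requires approximate solutions to approach exact ones. Fang et al. [2] studied it for equilibrium problems, and Kimura et al. [3] and Bianchi et al. [4] for vector equilibrium problems. Ma et al. [5] characterized parametric well-posedness of weak vector equilibrium problems through the size of the approximate solution sets. Their sufficient conditions need a finite dimensional space or a compact feasible set. Without compactness a given family may be ill-posed, and one asks whether a small perturbation repairs it.

For a single scalar problem the answer is classical. Stegall [6] treated linear perturbations of minimization problems. Kenderov [7] proved generic continuity of monotone operators on Asplund spaces, and Preiss and Zajíček [8] sharpened the estimate of the exceptional set. A vector problem or a family, however, consists of a continuum of scalar problems, and these theorems do not give one perturbation that serves them all. Georgiev [9] and Deville and Procházka [10] obtained parametric variational principles with nonlinear perturbations that depend on the parameter. Rocca [11] proved genericity of a pointwise notion of vector well-posedness. In differentiability theory, Matoušek and Matoušková [12] constructed a norm on Hilbert space whose Fréchet differentiability points form an Aronszajn null set. Lindenstrauss et al. [13] related simultaneous differentiability of finitely many functions to asymptotic smoothness.

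We answer the question for monotone problems, with no potential assumed. Let $n=d+m-1$ be the dimension of the set of pairs (parameter, weight). Under the hypotheses of Definition 1.2, we prove the following in $\ell_r$.

- For a generic linear perturbation, the ill-posed pairs form a set of Hausdorff dimension at most $(2r-1)n-1$, empty if this number is negative. The bound is less than $n$ exactly when $n<1/(2(r-1))$ (Theorem 2.1).
- If $n\le 1/(200(r-1))$, the family is parametric well-posed for a generic linear perturbation (Theorem 2.2).
- If $n>1/(2(r-1))$ and the parameter set is regular, there is a family for which most pairs are ill-posed under every small linear perturbation (Theorem 2.3).

Thus the critical dimension for well-posedness almost everywhere is found exactly, although the case of equality is left open. For well-posedness everywhere we find the order of the threshold, but not its constant.

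## 1 Preliminaries and definitions

Let $X$ be a real reflexive Banach space, $1<r<\infty$ and $q=r/(r-1)$. The letter $Z$ always denotes a finite dimensional subspace of $X$, and $Z^\perp\subset X^*$ is its annihilator. Let $C\subset\mathbb R^m$ be a closed convex pointed cone and fix $c\in\operatorname{int}C$. The set of weights
$$\Lambda=\{\lambda\in\mathbb R^m:\ \lambda\cdot c=1,\ \lambda\cdot y\ge0\ \ \forall y\in C\}$$
is compact and convex, of dimension $m-1$.

Let $(P,\varrho)$ be a nonempty compact metric space. We say that $P$ has *size* $d$ if it can be covered by $O(\delta^{-d})$ sets of diameter at most $\delta$, as $\delta\to0$. It is *$d$-regular* if, in addition, it carries a Borel probability measure giving mass $O(\delta^d)$ to balls of radius $\delta$. Examples are a point, the cube $[0,1]^d$ and the usual self-similar Cantor sets. Put $Q=P\times\Lambda$, with the sum metric, also denoted by $\varrho$. For regular $P$, let $\nu$ be the product of the measure on $P$ and normalized Lebesgue measure on $\Lambda$.

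**Definition 1.1** $X$ has property $(U_r)$ if for all $v\in X^*$ and $\eta>0$ there is $Z$ such that
$$\|v+u\|^q\le\|v\|^q+1+\eta,\qquad \forall u\in Z^\perp,\ \|u\|\le1 .$$

The space $\ell_r$ has $(U_r)$: take the span of sufficiently many unit vectors. Hilbert spaces have $(U_2)$: take $Z=\mathbb Rv$.

We use the property as follows. Suppose that a construction has $k$ steps, and step $l$ produces a finite subset $Y_l$ of the unit ball of $Z_l^\perp$, where $Z_l$ may be enlarged in view of the earlier steps. Applying Definition 1.1 to the finitely many sums formed so far, we can ensure that
$$\|y_1+\dots+y_k\|\le1.01\,k^{1/q}\qquad\text{whenever } y_l\in Y_l\cup\{0\}. \tag{1}$$

**Definition 1.2** Let $E\subset X$ be nonempty, bounded, closed and convex. A bounded continuous mapping $F:P\times E\times E\to\mathbb R^m$ is *admissible* if

(i) $F(p,x,x)=0$ and $F(p,x,y)+F(p,y,x)\in-C$;

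(ii) $F(p,x,\cdot)$ is $C$-convex;

(iii) $F(\cdot,x,y)$ is Lipschitz, uniformly in $x,y$.

For $T\in\mathcal L(X,\mathbb R^m)$, the mapping $F^T(p,x,y)=F(p,x,y)-T(y-x)$ is again admissible. The problem $(\mathrm{WVEP})^T_p$ is to find $x\in E$ such that
$$F^T(p,x,y)\notin-\operatorname{int}C,\qquad\forall y\in E.$$
A property holds for *generic* $T$ if it holds on a dense $G_\delta$ subset of $\mathcal L(X,\mathbb R^m)$.

**Definition 1.3** [5] The family $\{(\mathrm{WVEP})^T_p:p\in P\}$ is *parametric well-posed* if each problem has a solution and the following holds. Whenever $p_k\to p$, $0<\varepsilon_k\to0$, $x_k\in E$ and
$$F^T(p_k,x_k,y)+\varepsilon_kc\notin-\operatorname{int}C,\qquad\forall y\in E, \tag{2}$$
a subsequence of $\{x_k\}$ converges to a solution of $(\mathrm{WVEP})^T_p$.

For $z=(p,\lambda)\in Q$ put $f_z(x,y)=\lambda\cdot F(p,x,y)$. There is $L>0$ with $|f_z-f_{z'}|\le L\varrho(z,z')$. For $v\in X^*$ and $\varepsilon\ge0$ define
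$$S(z,v,\varepsilon)=\{x\in E:\ f_z(x,y)-\langle v,y-x\rangle\ge-\varepsilon,\ \ \forall y\in E\},$$
$$\chi(z,v)=\inf_{\varepsilon>0}\ \inf_Z\ \sup\{\operatorname{dist}(x,Z):x\in S(z,v,\varepsilon)\}.$$
The scalarized problem at $z$ is *well-posed* for $T$ if every sequence $x_k\in S(z,T^*\lambda,\varepsilon_k)$ with $\varepsilon_k\to0$ has a convergent subsequence. Let $\Sigma(T)$ be the set of $z$ at which this fails, and put
$$\Sigma_\epsilon(T)=\{z\in Q:\chi(z,T^*\lambda)\ge\epsilon\}.$$

**Lemma 1.1** Let $F$ be admissible.

(i) $S(z,v,0)\ne\emptyset$ for all $z,v$.

(ii) If $x\in S(z,v,\varepsilon)$ and $x'\in S(z',v',\varepsilon')$, then
$$\langle v'-v,x'-x\rangle\ge-\varepsilon-\varepsilon'-L\varrho(z,z'). \tag{3}$$

(iii) Each $\Sigma_\epsilon(T)$ is compact. If it lies in an open set $O$, so does $\Sigma_\epsilon(T')$ for $T'$ near $T$.

(iv) $\Sigma(T)=\bigcup_{\epsilon>0}\Sigma_\epsilon(T)$. The family is parametric well-posed if and only if $\Sigma(T)=\emptyset$.

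**Proof** (i) A real monotone bifunction on a nonempty weakly compact convex set has an equilibrium if it vanishes on the diagonal, is continuous, and is convex in its second variable [14].

(ii) Test the inequality for $x$ at $y=x'$ and the one for $x'$ at $y=x$. Add them and use $f_z(x,x')+f_{z'}(x',x)\le L\varrho(z,z')$.

(iii) We have
$$S(z',v',\varepsilon)\subset S\big(z,v,\ \varepsilon+L\varrho(z,z')+\|v-v'\|\operatorname{diam}E\big). \tag{4}$$
Hence $\chi$ is upper semicontinuous, and (iii) follows from the compactness of $Q$.

(iv) If $\chi(z,v)=0$, every sequence $x_k\in S(z,v,\varepsilon_k)$ with $\varepsilon_k\to0$ is totally bounded. If $\chi(z,v)>0$, choose $x_k\in S(z,v,1/k)$ at distance more than $\chi(z,v)/2$ from the span of its predecessors. This proves the first assertion.

The set $F^T(p_k,x_k,E)+\varepsilon_kc+C$ is convex. By separation, (2) holds if and only if $x_k\in S((p_k,\lambda_k),T^*\lambda_k,\varepsilon_k)$ for some $\lambda_k\in\Lambda$. The second assertion now follows from (i), (4), the compactness of $\Lambda$ and the continuity of $F$. ∎

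By the Hahn–Banach theorem, if $\chi(z,v)\ge\epsilon$, then for all $Z$ and $\varepsilon>0$ there are
$$x\in S(z,v,\varepsilon),\quad u\in Z^\perp\quad\text{with}\quad\|u\|=1,\quad\langle u,x\rangle\ge\epsilon/2. \tag{5}$$

## 2 Well-posedness for weak vector equilibrium problems

The proofs of Theorems 2.1 and 2.2 share the following setting. After rescaling, $E$ lies in the unit ball. Since $F$ may be replaced by $F^{T_0}$, to prove that a set of operators is dense it suffices to find members of it near $0$. We look among the operators $Tx=\langle v,x\rangle c$. For these $T^*\lambda=v$, and we write $\Sigma_\epsilon(v)$.

For small $\delta>0$, cover $Q$ by $N=O(\delta^{-n})$ nonempty sets $Q_i$ of diameter at most $\delta$. Choose $z_i\in Q_i$ and $G_i(v)\in S(z_i,v,0)$. By (3), each $G_i:X^*\to E$ is monotone, that is, $\langle v'-v,G_i(v')-G_i(v)\rangle\ge0$.

We first bound the jumps that one monotone mapping can have throughout a ball.

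**Lemma 2.1** Let $X$ have $(U_r)$, let $G:X^*\to X$ be monotone with $\|G\|\le1$, and let $t,R>0$, $0<\omega\le1$. Suppose that for every $\|v\|\le R$ and every $Z$ there is $u\in Z^\perp$ with $\|u\|\le1$ and $\langle u,G(v+tu)\rangle\ge\omega$. Then $t\ge\kappa_rR\,\omega^{2r-1}$, where $\kappa_r>0$ depends only on $r$.

**Proof** Put $k=\lfloor(4/\omega)^r\rfloor+1$ and suppose that $5tk^{1+1/q}\le R$. Start with $w_0=U_0=0$. For $l=1,\dots,k$, apply the hypothesis at $v_l=w_{l-1}+2tU_{l-1}$ to obtain $u_l$ annihilating $G(w_{l-1})$. Set
$$w_l=v_l+tu_l,\qquad U_l=U_{l-1}+u_l.$$
By (1) we may keep $\|U_l\|\le2k^{1/q}$. Then $\|v_l\|\le5tlk^{1/q}\le R$, so the construction can be completed.

Since $w_l-w_{l-1}=t(2U_{l-1}+u_l)$, monotonicity gives
$$\langle2U_{l-1}+u_l,G(w_l)\rangle\ge2\langle U_{l-1},G(w_{l-1})\rangle .$$
Adding $\langle u_l,G(w_l)\rangle\ge\omega$, we see that $\langle U_l,G(w_l)\rangle$ increases by at least $\omega/2$ at each step. Hence $k\omega/2\le2k^{1/q}$, contrary to the choice of $k$.

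Therefore $R<5tk^{1+1/q}$. Since $k\le2(4/\omega)^r$ and $r(1+1/q)=2r-1$, the lemma follows. ∎

Applying this to an average of the $G_i$ bounds the set of ill-posed pairs.

**Theorem 2.1** Let $X$ have $(U_r)$, let $P$ have size $d$, let $F$ be admissible, and put $n=d+m-1$. For generic $T$,
$$\dim_H\Sigma(T)\le(2r-1)n-1\quad\text{if }(2r-1)n\ge1,$$
and $\Sigma(T)=\emptyset$ if $(2r-1)n<1$.

**Proof** Fix $0<\epsilon\le1$ and $R>0$. Suppose that for every $\|v\|\le R$ the set $\Sigma_\epsilon(v)$ meets at least $k\ge1$ of the $Q_i$. We show that
$$k\le K\delta N^{2r-1}, \tag{6}$$
where $K$ depends only on $r,L,\epsilon,R$.

Fix such a $v$ and a subspace $Z$, which we may assume contains every $G_i(v)$. Choose a set $I$ of $k$ indices and points $z_i'\in Q_i\cap\Sigma_\epsilon(v)$, $i\in I$. By (5) and (1), we can successively choose $x_i\in S(z'_i,v,L\delta)$ and unit vectors $u_i\in Z^\perp$ such that $\langle u_i,x_i\rangle\ge\epsilon/2$ and
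$$\Big\|\sum_{i\in I}\theta_iu_i\Big\|\le2k^{1/q}\quad\text{for all signs }\theta_i .$$
The average of $\langle\sum\theta_iu_i,\sum\theta_ix_i\rangle$ over all signs is at least $k\epsilon/2$. Fix signs for which this value is reached or exceeded, and split $\sum\theta_ix_i$ according to the sign. We obtain $J\subset I$ and $u\in Z^\perp$, $\|u\|\le1$, with
$$\Big\langle u,\sum_{i\in J}x_i\Big\rangle\ge\epsilon k^{1/r}/8 .$$

Put $t=32L\delta k^{1/q}/\epsilon$. For $i\in J$, inequality (3) gives
$$\langle u,G_i(v+tu)\rangle\ge\langle u,x_i\rangle-2L\delta/t. \tag{7}$$
For $i\notin J$, monotonicity gives $\langle u,G_i(v+tu)\rangle\ge\langle u,G_i(v)\rangle=0$. Thus the monotone mapping $G=N^{-1}\sum_{i=1}^NG_i$ satisfies
$$\langle u,G(v+tu)\rangle\ge\omega:=\frac{\epsilon k^{1/r}}{16N}.$$
Lemma 2.1 yields $t\ge\kappa_rR\omega^{2r-1}$. This is (6), because $(2r-1)/r-1/q=1$.

Consequently, for every small $\delta$ there is $\|v\|\le R$ such that $\Sigma_\epsilon(v)$ is covered by $O(\delta^{1-(2r-1)n})$ sets of diameter at most $\delta$.

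If $(2r-1)n<1$, then $\Sigma_\epsilon(v)$ is empty for small $\delta$. So $\{T:\Sigma_\epsilon(T)=\emptyset\}$ is dense, and it is open by Lemma 1.1(iii).

Otherwise let $s>(2r-1)n-1$ and $j\in\mathbb N$. Consider the operators $T$ for which $\Sigma_\epsilon(T)$ has a finite open cover $\{O_i\}$ with $\sum(\operatorname{diam}O_i)^s<1/j$. For the same reasons, they form a dense open set.

In both cases, intersect over countably many values of $\epsilon$, $s$ and $j$, and apply Lemma 1.1(iv). ∎

Theorem 2.1 removes all ill-posed pairs only when $n<1/(2r-1)<1$. This excludes every problem with two or more criteria. The difficulty is that each perturbation may leave just one ill-posed pair, whose position changes with the perturbation.

The next lemma deals with this by a dichotomy. Along a suitable path, jumps occur either repeatedly in the same mappings, where they add up, or in different mappings, where they can be combined.

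For $u,w\in X^*$ let $[u,w]\in\mathbb R^N$ have coordinates $\langle u,G_i(w)\rangle$. Inequalities, maxima and positive parts are taken coordinatewise, so monotonicity reads
$$[w'-w,w']\ge[w'-w,w].$$
Put $s=q/2$ and $|y|_s=(N^{-1}\sum_i|y_i|^s)^{1/s}$. We say that $\mathcal J(v,t,W)$ holds if for every $Z$ there are $a,u\in Z^\perp$ with
$$\|a\|\le t,\qquad\|u\|\le1,\qquad\big|[u,v+a]_+\big|_s\ge W.$$
This forces $W\le1$.

**Lemma 2.2** Let $X$ have $(U_r)$, with $q\ge199$, and let $t,W>0$. If $\mathcal J(w,t,W)$ holds whenever $\|w-v\|\le5000t$, then $\mathcal J(v,5000t,1.1W)$ holds.

**Proof** Suppose not. Then there is $Z$, which we may assume contains all $G_i(v)$, such that
$$\big|[u,v+a]_+\big|_s\le1.1W\|u\|,\qquad\forall a,u\in Z^\perp,\ \|a\|\le5000t. \tag{8}$$

Put $k=\lfloor2^{s/2}\rfloor$ and $v_0=v$. For $l=1,\dots,k$, use $\mathcal J(v_{l-1},t,W)$ to choose $a_l,u_l\in Z^\perp$ that also annihilate all $G_i(w_j)$ with $j<l$. Here
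$$w_l=v_{l-1}+a_l,\qquad b_l=a_l+50tu_l,\qquad v_l=v_{l-1}+b_l .$$
The vectors $\omega_l=[u_l,w_l]_+$ satisfy $|\omega_l|_s\ge W$. By (1), we can arrange that every sum containing at most one of $a_l$, $50tu_l$, $b_l$ for each $l$ has norm at most
$$1.01\cdot51t\cdot2^{1/4}<62t .$$
In particular, the points $v_l$ stay in the ball where the hypothesis applies.

*Repeated jumps.* For $j<l$, monotonicity and the choice of the later vectors give
$$[w_l-w_j,w_l]\ge[w_l-w_j,w_j]=50t[u_j,w_j].$$
Let $y=w_l-w_j+50tu_l=50tu_j+b_{j+1}+\dots+b_l$. Then
$$[y,w_l]\ge50t\big([u_j,w_j]+[u_l,w_l]\big).$$
Hence $[y,w_l]_+\ge100t\min(\omega_j,\omega_l)$, and (8) implies
$$|\min(\omega_j,\omega_l)|_s\le0.682\,W. \tag{9}$$

*Different jumps.* Put $b=v_k-v$, $h_j=w_j-v$ and $w=v+70b$. Then $\|w-v\|\le5000t$. We have $[h_j,w_j]\ge[h_j,v]=0$, and therefore
$$[70b-h_j,w]\ge[70b-h_j,w_j]=69[h_j,w_j]+3500t[u_j,w_j]\ge3500t[u_j,w_j].$$
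It follows that
$$50t\max_j\omega_j\le[b,w]_++\tfrac1{70}\max_j[-h_j,w]_+ .$$
Apply (8) to $b$ and to each $-h_j$. Since $k^{1/s}\le\sqrt2$, we get
$$\big|\max_j\omega_j\big|_s\le1.364\Big(1+\frac{\sqrt2}{70}\Big)W\le1.393\,W. \tag{10}$$

Coordinatewise,
$$\sum_l\omega_l^s\le\max_l\omega_l^s+\sum_{j<l}\min(\omega_j,\omega_l)^s.$$
Average over the coordinates and use (9), (10) and $k^2\le2^s$. The result is
$$k\le1.393^s+\tfrac12\,1.364^s\le\tfrac32\,1.393^s.$$
But $k\ge\frac12\,1.414^s$, and $(1.414/1.393)^s>3$ for $s\ge99$. This is a contradiction. ∎

Iterating the lemma gives well-posedness for all parameters and all weights at once.

**Theorem 2.2** Let $X$ have $(U_r)$, let $P$ have size $d$, and let $F$ be admissible. If $n=d+m-1$ satisfies
$$n<\frac1{2r-1}\qquad\text{or}\qquad n\le\frac1{200(r-1)},$$
then the family $\{(\mathrm{WVEP})^T_p:p\in P\}$ is parametric well-posed for generic $T$.

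**Proof** The first case follows from Theorem 2.1 and Lemma 1.1(iv). The two bounds equal $(q-1)/(q+1)$ and $(q-1)/200$, so the first case contains the second when $q<199$. Assume therefore that $q\ge199$ and $n\le(q-1)/200$.

By Lemma 1.1 and Baire's theorem, it suffices to rule out the existence of $\epsilon,R>0$ such that $\Sigma_\epsilon(v)\ne\emptyset$ for all $\|v\|\le R$. Suppose that they exist.

Put $t=8L\delta/\epsilon$. Given $\|v\|\le R$ and $Z$, use (5) at a point of $\Sigma_\epsilon(v)$, lying in some $Q_i$. As in (7), we obtain a unit vector $u\in Z^\perp$ with $\langle u,G_i(v+tu)\rangle\ge\epsilon/4$. Thus $\mathcal J(v,t,W)$ hol ds for all $\|v\|\le R$, with $W=\epsilon N^{-1/s}/4$.

By Lemma 2.2 and induction, $\mathcal J(v,5000^jt,1.1^jW)$ holds whenever $\|v\|\le R-t\sum_{i=1}^j5000^i$. For small $\delta$, take the largest $j$ with $2\cdot5000^jt\le R$. Since $1.1^jW\le1$, we obtain
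$$\frac\epsilon4N^{-1/s}\le1.1\Big(\frac{2t}R\Big)^\beta,\qquad\beta=\frac{\log1.1}{\log5000}>\frac1{100}.$$
So $N$ is at least a positive constant times $\delta^{-\beta s}$. As $\beta s>q/200>n$, this contradicts $N=O(\delta^{-n})$. ∎

We turn to the converse. Two of its ideas come from earlier work. Using fresh coordinates that affect only a small part of a finite dimensional set is inspired by [12]. Representing a monotone set by a skew-symmetric saddle function goes back to Krauss [15].

**Theorem 2.3** Let $X$ contain an isomorphic copy of $\ell_r$, let $P$ be $d$-regular, and suppose that
$$d+m-1>\frac1{2(r-1)}.$$
For each $\eta\in(0,1)$ there are a bounded closed convex set $E\subset X$ and an admissible $F$ such that
$$\nu(\Sigma(T))>1-\eta$$
for every $T\in\mathcal L(X,\mathbb R^m)$ of sufficiently small norm. Moreover, $F(p,x,y)=-F(p,y,x)$.

**Proof** By restricting perturbations to a subspace, we may take $X=\ell_r\oplus_r\ell_r$. We write elements of $X^*$ as $v=(w,w^\circ)$, and let $e_k$ be the unit vectors of the first factor. The letter $K$ denotes constants independent of $T$ and of all indices.

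Extend $c$ to a basis $c,c_1,\dots,c_{m-1}$ of $\mathbb R^m$. The numbers $\lambda_i=\lambda\cdot c_i$ are affine coordinates on $\Lambda$. Since $1/(r-1)=q-1$, we can choose $\beta>0$ and $\gamma$ with
$$\frac{q-1}2<\gamma<q,\qquad\gamma\le d+\frac{m-1}{1+\beta}.$$
Define
$$\rho_0(\lambda,\lambda')=\sum_i|\lambda_i-\lambda'_i|^{1+\beta},\qquad\rho(z,z')=\varrho(p,p')+\rho_0(\lambda,\lambda').$$
Then
$$\nu\{z:\rho(z,z')\le b\}\le Kb^\gamma,\qquad\forall z'\in Q,\ b>0. \tag{11}$$

*Step 1. A monotone operator.* For a finitely supported sequence $\xi$ put
$$\sigma_i=\tfrac12|\xi_i|^r+\sum_{l>i}|\xi_l|^r,\qquad (A\xi)_i=\sigma_i\,\operatorname{sgn}(\xi_i)\,|\xi_i|^{r-1}.$$
Solving from the last coordinate backwards shows that $A$ is a support-preserving bijection of the finitely supported sequences.

Write $\Theta_k(\xi)=\sum_{i\ge k}|\xi_i|^r$ and $\tau_k(w)=\sum_{i\ge k}|w_i|^q$. We have $|(A\xi)_i|^q=|\xi_i|^r\sigma_i^q$ and $\Theta_i/2\le\sigma_i\le\Theta_i$. Hence
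$$\tau_k(A\xi)\le\Theta_k(\xi)^{q+1},\qquad\tau_1(A\xi)\ge\frac{\Theta_1(\xi)^{q+1}}{2^q(q+1)}.$$
In particular, $\|A\xi\|_q\le1$ implies $\|\xi\|_r\le3$.

Let $\xi$ be supported in $\{1,\dots,k-1\}$ and let $\xi'$ be finitely supported. Put $\Delta_i=|\xi'_i|^r-|\xi_i|^r$. By convexity,
$$\operatorname{sgn}(\xi_i)|\xi_i|^{r-1}(\xi'_i-\xi_i)\le\frac{\Delta_i}r\le\operatorname{sgn}(\xi'_i)|\xi'_i|^{r-1}(\xi'_i-\xi_i).$$
For $i\ge k$ the last term exceeds the middle one by $|\xi'_i|^r/q$. Consequently,
$$\begin{aligned}\langle A\xi'-A\xi,\xi'-\xi\rangle&\ge\frac1r\sum_i(\sigma'_i-\sigma_i)\Delta_i+\frac1q\sum_{i\ge k}\sigma'_i|\xi'_i|^r\\&=\frac1{2r}\Big(\sum_i\Delta_i\Big)^2+\frac1{2q}\Theta_k(\xi')^2 .\end{aligned}$$
Thus, for $w$ supported in $\{1,\dots,k-1\}$ and $w'$ finitely supported,
$$\langle w'-w,A^{-1}w'-A^{-1}w\rangle\ge\frac1{2q}\tau_k(w')^{2/(q+1)}. \tag{12}$$

*Step 2. The feasible set.* Choose a compact totally disconnected set $\Lambda_0\subset\Lambda$ with $\nu(P\times\Lambda_0)>1-\eta/2$. Let $\mathcal A_1,\mathcal A_2,\dots$ be refining finite clopen partitions of $\Lambda_0$ with mesh tending to zero. Choose nonincreasing $g_k\in(0,1]$ such that $\rho_0\ge g_k$ between different members of $\mathcal A_k$. For a probability measure $\pi$ on $\Lambda_0$ put
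$$\iota(\pi)=\big(2^{-k-3}g_k\,\pi(B)\big)_{k\ge1,\ B\in\mathcal A_k}\in\ell_r .$$
This map is an affine homeomorphism from the probability measures, with their weak* topology, onto a compact convex set $D$. Considering the first partition that separates $\lambda$ from $\lambda'$, we see that Dirac measures satisfy
$$\|\iota(\delta_\lambda)-\iota(\delta_{\lambda'})\|\le\rho_0(\lambda,\lambda')/4. \tag{13}$$
Let $E=\{\xi\in\ell_r:\|\xi\|\le4\}\times D$. For $x\in E$, let $\pi_x$ be the measure represented by its second component.

*Step 3. Prescribed solutions.* Choose a sequence $\{\zeta_k\}$ in $P\times\Lambda_0$ all of whose tails are dense. Call $z$ *free* for a finitely supported $w$ if
$$|w_k|<\tau_k(w)^{2/(q+1)}+\rho(z,\zeta_k)\qquad\text{whenever }w_k\ne0.$$
For fixed $w$ this is an open condition on $z$.

Let $\mathcal I$ consist of the pairs $j=(k,v)$ such that $v=(w,w^\circ)$ has norm at most $1$, $w$ is supported in $\{1,\dots,k-1\}$, and $\zeta_k$ is free for $w$. For such $j$ put
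$$z^j=(p^j,\lambda^j)=\zeta_k,\qquad v^j=v,\qquad x^j=\Big(A^{-1}w+\frac{e_k}{2q},\ \iota(\delta_{\lambda^j})\Big)\in E.$$
We claim that
$$\langle v^{j'}-v^j,x^{j'}-x^j\rangle\ge-\rho(z^j,z^{j'}),\qquad\forall j,j'\in\mathcal I. \tag{14}$$
Assume $k\le k'$, so that $w_k=w_{k'}=w'_{k'}=0$. By (12), the first components contribute at least
$$\frac1{2q}\big(\tau_k(w')^{2/(q+1)}-w'_k\big).$$
This is at least $-\rho(z^j,z^{j'})/2$, because $\zeta_{k'}$ is free for $w'$. By (13), the second components also contribute at least $-\rho(z^j,z^{j'})/2$. This proves (14).

With $\mu$ ranging over the finitely supported probability vectors on $\mathcal I$, define
$$H(p,x,y)=\sup_\mu\Big\{\sum_j\mu_j\Big(\langle v^j,y-x^j\rangle-\varrho(p,p^j)-\int\rho_0(\lambda^j,\cdot)\,d\pi_y\Big)-\Big\|x-\sum_j\mu_jx^j\Big\|\Big\}.$$
The function $H$ is bounded, and it is $1$-Lipschitz in $p$ and in $x$. It is concave in $x$, because the expression in braces is jointly concave in $(\mu,x)$. It is convex in $y$. It is continuous, because the functions $\rho_0(\lambda,\cdot)$, $\lambda\in\Lambda_0$, form a compact set in the uniform norm.

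For $i\in\mathcal I$, taking $\mu$ concentrated at $i$ gives
$$H(p^i,x^i,y)\ge\langle v^i,y-x^i\rangle-\int\rho_0(\lambda^i,\cdot)\,d\pi_y .$$
Writing $\bar x=\sum\mu_jx^j$, we obtain from (14) and $\|v^i\|\le1$ that
$$H(p^i,y,x^i)\le\sup_\mu\{\langle v^i,x^i-\bar x\rangle-\|y-\bar x\|\}\le\langle v^i,x^i-y\rangle .$$

Next put
$$\Gamma(x,y)=\iint\sum_{i=1}^{m-1}\operatorname{sgn}(t'_i-t_i)\,|t'_i-t_i|^\beta\,\big((t_i+t'_i)c-2c_i\big)\,d\pi_x(t)\,d\pi_y(t').$$
This mapping is continuous, skew-symmetric and affine in each variable. If $\pi_x=\delta_\lambda$, then $\lambda\cdot\Gamma(x,y)=\int\rho_0(\lambda,\cdot)\,d\pi_y$. Therefore
$$F(p,x,y)=\tfrac12\big(H(p,x,y)-H(p,y,x)\big)c+\Gamma(x,y)$$
is admissible and skew-symmetric, and the two estimates for $H$ give
$$x^j\in S(z^j,v^j,0),\qquad\forall j\in\mathcal I. \tag{15}$$

*Step 4. Most pairs are free.* Let $T$ have small norm and write $T^*\lambda=(w(\lambda),w^\circ(\lambda))$. Fix $M\in\mathbb N$, and let $w^M(\lambda)$ be the truncation of $w(\lambda)$ to its first $M$ coordinates. Put
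$$\Phi_M=\{(p,\lambda)\in Q:\ (p,\lambda)\text{ is free for }w^M(\lambda)\}.$$
Let $b_k=|Te_k|$ for $k\le M$ and $b_k=0$ for $k>M$, and put $\bar\tau_k=\sum_{l\ge k}b_l^q$. Then $|w^M_k(\lambda)|\le Kb_k$ and $\bar\tau_1\le K\|T\|^q$.

For $0\ne y\in\mathbb R^m$, the affine function $\lambda\mapsto\lambda\cdot y$ on $\Lambda$ has supremum norm comparable to $|y|$. Hence
$$\nu\{|\lambda\cdot y|\le t|y|\}\le Kt,\qquad t>0.$$
If $\bar\tau_k>0$ and $\tau_k(w^M(\lambda))\le t\bar\tau_k$, then the indices $l\ge k$ with $|w^M_l(\lambda)|^q\le2tb_l^q$ carry at least half of the sum $\bar\tau_k$. By Markov's inequality,
$$\nu\{\tau_k(w^M(\lambda))\le t\bar\tau_k\}\le Kt^{1/q}. \tag{16}$$

Since $\gamma>(q-1)/2$, there is $\theta>0$ with
$$\alpha:=\frac{2(1+\theta)(q-\gamma)}{q+1}<1.$$
Let $\Omega$ be the set of pairs for which $\tau_k(w^M(\lambda))<\bar\tau_k^{\,1+\theta}$ for some $k$. Group the indices $k$ according to the interval $(2^{-h-1},2^{-h}]$ containing $\bar\tau_k$. If the inequality defining $\Omega$ holds for some index in a group, then the last index $k_h$ of that group satisfies
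$$\tau_{k_h}(w^M(\lambda))\le2^{1-h\theta}\,\bar\tau_{k_h}.$$
Summing (16) over the groups gives $\nu(\Omega)\le K\bar\tau_1^{\,\theta/q}$.

If $z\notin\Phi_M\cup\Omega$, there is $k$ with $b_k>0$ such that
$$Kb_k\ge\bar\tau_k^{\,2(1+\theta)/(q+1)}\qquad\text{and}\qquad\rho(z,\zeta_k)\le Kb_k .$$
The first inequality implies $b_k^\gamma\le Kb_k^q\bar\tau_k^{-\alpha}$. By (11), such points $z$ form a set of measure at most
$$K\sum_{b_k>0}b_k^q\,\bar\tau_k^{-\alpha}\le K\int_0^{\bar\tau_1}t^{-\alpha}dt .$$
Hence, if $\|T\|$ is small enough, $\nu(\Phi_M)>1-\eta/2$ for every $M$, and also $\|T^*\lambda\|\le1$ on $\Lambda$.

*Step 5. Conclusion.* For such $T$, the set $(P\times\Lambda_0)\cap\limsup_M\Phi_M$ has measure greater than $1-\eta$. Let $z=(p,\lambda)$ belong to it. For infinitely many $M$ we can choose $k>M$ such that $\zeta_k$ is free for $w^M(\lambda)$ and $\varrho(\zeta_k,z)<1/M$. Then
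$$j=\big(k,(w^M(\lambda),w^\circ(\lambda))\big)\in\mathcal I,$$
and $(z^j,v^j)\to(z,T^*\lambda)$ as $M\to\infty$.

By (15) and (4), $x^j\in S(z,T^*\lambda,\varepsilon_M)$ with $\varepsilon_M\to0$. The $k$th coordinate of $x^j$ is $1/(2q)$, and $k\to\infty$. So these points have no convergent subsequence, and $z\in\Sigma(T)$. ∎

Combining the three theorems locates the thresholds in $\ell_r$.

**Corollary 2.1** Let $X=\ell_r$, let $P$ be $d$-regular, and put $n=d+m-1$.

(i) If $2n(r-1)<1$, then $\nu(\Sigma(T))=0$ for every admissible $F$ and generic $T$.

(ii) If $200\,n(r-1)\le1$, then every admissible family is parametric well-posed for generic $T$.

(iii) If $2n(r-1)>1$, then for some admissible $F$ both conclusions fail for all $T$ near $0$.

**Proof** In (i), Theorem 2.1 shows that $\Sigma(T)$ is empty or has dimension at most $(2r-1)n-1<n$. Balls of radius $\delta$ in $Q$ have $\nu$-measure $O(\delta^n)$, so such a set is $\nu$-null. Parts (ii) and (iii) follow from Theorems 2.2 and 2.3 and Lemma 1.1(iv). ∎

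In Hilbert space, with finitely many real parameters, the answer is complete.

**Corollary 2.2** Let $X$ be an infinite dimensional Hilbert space and let $P=[0,1]^d$, where $d=0$ means a point. The following are equivalent.

(i) Every admissible family is parametric well-posed for generic $T$.

(ii) Every admissible family is parametric well-posed for some $T$ of arbitrarily small norm.

(iii) $m=1$ and $d=0$.

**Proof** Clearly (i) implies (ii). Theorem 2.3 with $r=2$ shows that (ii) forces $d+m-1\le1/2$, which is (iii). Theorem 2.2 with $n=0$ shows that (iii) implies (i). ∎

**Remark 2.1** Three points are not settled here. The first is the case $2n(r-1)=1$ of Corollary 2.1. The second is the exact threshold for parametric well-posedness in $\ell_r$, which lies between
$$\max\Big\{\frac1{2r-1},\frac1{200(r-1)}\Big\}\qquad\text{and}\qquad\frac1{2(r-1)}.$$
The third concerns smoother data. For $m\ge2$, the mapping in Theorem 2.3 is continuous but is not claimed to be Lipschitz in $(x,y)$, and the threshold may be larger for mappings that are.

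## References

[1] Tykhonov A N. On the stability of the functional optimization problem [J]. *USSR Comput. Math. Math. Phys.*, 1966, **6**: 28-33.

[2] Fang Y P, Hu R, Huang N J. Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints [J]. *Computers and Mathematics with Applications*, 2008, **55**: 89-100.

[3] Kimura K, Liou Y C, Wu S Y, Yao J C. Well-posedness for parametric vector equilibrium problems with applications [J]. *Journal of Industrial and Management Optimization*, 2008, **4**: 313-327.

[4] Bianchi M, Kassay G, Pini R. Well-posedness for vector equilibrium problems [J]. *Mathematical Methods of Operations Research*, 2009, **70**: 171-182.

[5] Ma B C, Wu J J, Gong X H. Parametric well-posedness for weak vector equilibrium problems [J]. *Operations Research Transactions*, 2011, **15**(4).

[6] Stegall C. Optimization of functions on certain subsets of Banach spaces [J]. *Mathematische Annalen*, 1978, **236**: 171-176.

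[7] Kenderov P S. Monotone operators in Asplund spaces [J]. *C. R. Acad. Bulgare Sci.*, 1977, **30**: 963-964.

[8] Preiss D, Zajíček L. Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions [J]. *Rend. Circ. Mat. Palermo (2) Suppl.*, 1984, **3**: 219-223.

[9] Georgiev P G. Parametric Borwein-Preiss variational principle and applications [J]. *Proc. Amer. Math. Soc.*, 2005, **133**: 3211-3225.

[10] Deville R, Procházka A. A parametric variational principle and residuality [J]. *Journal of Functional Analysis*, 2009, **256**: 3568-3587.

[11] Rocca M. Genericity of well-posed vector optimization problems. arXiv:2106.00361, 2021.

[12] Matoušek J, Matoušková E. A highly non-smooth norm on Hilbert space [J]. *Israel Journal of Mathematics*, 1999, **112**: 1-27.

[13] Lindenstrauss J, Preiss D, Tišer J. Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces [M]. Princeton: Princeton University Press, 2012.

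[14] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems [J]. *The Mathematics Student*, 1994, **63**: 123-145.

[15] Krauss E. A representation of maximal monotone operators by saddle functions [J]. *Rev. Roumaine Math. Pures Appl.*, 1985, **30**: 823-837.
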